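\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ab}[1]{\|#1\|_{\rm abs}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\1}{\mathbf 1}
\newcommand{\step}[2]{\par\medskip{\bf Step #1.}\ \emph{#2}\ }

\begin{document}

\title{\bf Approximation of Sparse Precision Matrices Through Bounded
Cholesky Factors:\\ A Threshold at $\exp(\sqrt d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
Many estimators of a large precision matrix keep only a few entries, or a few
off-diagonal bands, of its Cholesky factor. We ask how good such a fit can be
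when the sparsity lies in the precision matrix itself. The true matrix has at
most $d$ non-zero entries per row and eigenvalues in $[1/\kappa,\kappa]$, with
$\kappa\ge2$ fixed. The order of the variables is prescribed. The fitted matrix
has operator norm at most $K$ and, on average, at most $m$ non-zero Cholesky
entries per row. For large $d$, $m\ge d^2$ and $K\ge4\kappa$, we prove that in
the worst case the best fit removes a share of exact order
$\min\{1,\sqrt{K/d}\,\log m\}$ of the Kullback--Leibler loss of the
independence model. With $K$ fixed, removing a small constant share therefore
takes $\exp(\Theta(\sqrt d))$ regressors per variable, although polynomially
many suffice when the norm is unrestricted. For large $d$ we also show that
$e^{\sqrt d}$ regressors bring the loss per variable below any fixed level, in
every dimension, if $K$ may be a power of $\log d$. Finally, along a sequence
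of dimensions $p$, we construct precision matrices with condition number $3$
and $p^{o(1)}$ non-zero bands such that every positive definite matrix within
$1/4$ of them in operator norm has $p^{1-o(1)}$ non-zero Cholesky bands. With
$n=p^\gamma$ Gaussian observations, $0<\gamma<1$, these matrices can be
estimated consistently in operator norm, but not by any method that keeps at
most $n$ regressors per variable in the given order.
\end{quotation}

{\em Short Title}: Bounded Sparse Cholesky Approximation.

\section{Introduction}\label{sec:intro}

Precision matrices are used in discriminant analysis, graphical modelling and
forecasting. When the dimension $p$ exceeds the sample size $n$, they can be
estimated only under structural assumptions. For ordered variables, the usual
tool is the modified Cholesky decomposition of Pourahmadi (1999). If
$y\sim N(0,\Sigma)$ and $\Omega=\Sigma^{-1}$, then regressing each variable on
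its predecessors gives
\begin{equation}\label{mcd}
y_t=\sum_{j<t}\phi_{tj}y_j+\epsilon_t,\qquad \Omega=T^TD^{-1}T.
\end{equation}
Here $T$ is unit lower triangular with entries $-\phi_{tj}$, and $D$ holds the
variances of the $\epsilon_t$. Any coefficients and any positive variances give
a positive definite matrix, so $T$ can be regularized freely. Huang
\emph{et al.} (2006) use the LASSO, Bickel and Levina (2008) band $T$, and
Levina, Rothman and Zhu (2008) and Yu and Bien (2017) choose a bandwidth for
each row.

Lam (2008) penalizes each off-diagonal band of $T$ as one block, so that the
retained bands may lie at arbitrary lags. His aim is to exploit sparsity of
$\Omega$, and in his operator norm bound the dimension enters only through
$\log p$. The assumption behind that bound is that $T$ has few bands. The
later theory of Liu and Ren (2020) and Lee and Lee (2021) also places its
conditions on $T$.

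For consecutive lags the distinction is immaterial, since $\Omega$ and $T$ have
the same bandwidth. For scattered lags only one implication survives. If $T$
has $k$ non-zero bands below the diagonal, then $\Omega$ has at most
$k(k+1)/2$, but a sparse $\Omega$ can have a full $T$. There is a reason to
hope that the extra entries are harmless. If $\Omega$ is well conditioned and
has $d$ non-zero entries per row, each row of $T$ decays geometrically with
distance in the graph of $\Omega$. Polynomially many regressors in $d$ then
give a fit $\Psi$ for which the Kullback--Leibler loss
\begin{equation}\label{loss}
L(\Omega,\Psi)=\tr(\Psi\Sigma)-\log\det(\Psi\Sigma)-p
\end{equation}
is an arbitrarily small multiple of $p$. However, $L/p$ is an average over the
spectrum. It does not control the largest eigenvalue of $\Psi$, which any
operator norm theory has to control.

We determine what that control costs. The benchmark is the loss of the best
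diagonal fit,
\[
L_0(\Omega)=\sum_t\log\Sigma_{tt}-\log\det\Sigma .
\]
For some sparse, well-conditioned $\Omega$, a fit of bounded norm with
$\exp(o(\sqrt d))$ regressors per variable has loss at least $(1-o(1))L_0$. It
is no better than treating the variables as independent. The exponent
$\sqrt d$ is exact (Theorem~\ref{thm:law}). If the norm may be a power of
$\log d$, then $e^{\sqrt d}$ regressors achieve any fixed loss per variable
for large $d$ (Theorem~\ref{thm:all}). The obstruction also occurs for
matrices with $p^{o(1)}$ scattered bands, where it forces a nearly full
Cholesky factor (Theorem~\ref{thm:bands}).

The closest earlier results that we know are positive ones. Demko, Moss and
Smith (1984) proved decay for inverses of band matrices. Benzi and T\r{u}ma
(2000) and Krishtal, Strohmer and Wertz (2015) showed that triangular factors
inherit decay away from the diagonal. These results measure decay by the lag,
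so they do not bound the number of entries needed in terms of $d$ alone. For a
given sparsity pattern and no norm constraint, the loss \eqref{loss} is
minimized by the regressions of Vecchia (1988). Sch\"afer, Katzfuss and Owhadi
(2021) prove accuracy bounds for this fit for Green's functions of elliptic
operators, in a suitable order. Lee, Peng and Spielman (2015) and Kyng and
Sachdeva (2016) obtain sparse, spectrally accurate factors of diagonally
dominant matrices and Laplacians, again choosing the order. Here the order is
given and diagonal dominance is not assumed. The techniques that we borrow are
credited where they appear.

Section~\ref{sec:frame} describes the basic example and states the theorems.
Section~\ref{sec:est} draws the consequences for estimation.
Theorems~\ref{thm:law} and~\ref{thm:bands} are proved in the Appendix, and
Theorem~\ref{thm:all} in the Supplement.

\section{Bounded Cholesky Approximation Framework}\label{sec:frame}

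We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for
the Frobenius norm, and $\langle X,Z\rangle=\tr(X^TZ)$. The largest absolute
row or column sum of $Z$ is denoted by $\ab Z$. This norm is submultiplicative
and dominates $\|Z\|$.

\subsection{Motivation}\label{sec:cube}

To first order, the Cholesky factor of a matrix close to $I$ is obtained by
discarding its upper triangle. This operation can increase the operator norm
(Kwapie\'n and Pe\l czy\'nski, 1970). We need an example in which no sparse
correction repairs the increase.

For $x\in\{0,1\}^J$ put $b_j(x)=x_1+\dots+x_j \bmod 2$. Write $x\succ z$ if
$(b_1(x),\dots,b_J(x))$ is lexicographically larger than
$(b_1(z),\dots,b_J(z))$. This is the Gray code order. If $x$ and $z$ differ in
coordinate $j$ only, let $(A_j)_{xz}$ be $1$ when $x\succ z$ and $-1$ when
$z\succ x$. All other entries of $A_j$ are zero.

Flipping $x_j$ changes $b_j,\dots,b_J$ and no earlier digit. Hence the non-zero
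entry in row $x$ of $A_j$ is $-(-1)^{b_j(x)}$, and $A_j^T=-A_j$, $A_j^2=-I$.
For $i<j$, flipping $x_i$ changes $b_j$, while flipping $x_j$ leaves $b_i$
unchanged. Thus $A_iA_j=-A_jA_i$, and $A=J^{-1/2}\sum_jA_j$ satisfies $A^2=-I$.
This orientation of the cube is that of Klee and Minty (1972). Anticommuting
signings of the cube are used by Tian (2011) and Huang (2019).

Attach an orthogonal $q\times q$ matrix $G_x$ to each vertex, and put
$\iota=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. In
dimension $p=2^{J+1}q$, with blocks listed in increasing Gray code order,
define
\begin{equation}\label{cube}
\Gamma_{xz}=A_{xz}\,(G_xG_z^T)\otimes\iota,\qquad
\Sigma=I+\tfrac12\Gamma,\qquad \Omega=\tfrac43\big(I-\tfrac12\Gamma\big).
\end{equation}
The matrix $\Gamma$ is orthogonally similar to $A\otimes I_q\otimes\iota$. It
is symmetric, has zero diagonal and satisfies $\Gamma^2=I$. Therefore
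$\Omega=\Sigma^{-1}$, its eigenvalues are $2/3$ and $2$, and
$L_0(\Omega)=\frac p2\log\frac43$.

Consider regressing each variable on its earlier neighbours in the graph of
$\Omega$. The cube is bipartite, so these neighbours are uncorrelated. The
fitted factor is $I-N/2$, where $N$ is the lower triangle of $\Gamma$, and the
residual variances average $7/8$. By Jensen's inequality the fit removes at
least $p\log\frac87$ from $L_0$, which is more than $92\%$ of it. On the other
hand, $N-N^T$ has the form of $\Gamma$ with all signs of $A$ made positive, so
its norm is $\sqrt J$. For $J\ge16$ the fit therefore has an eigenvalue of at
least $(\sqrt J/4-1)^2$, while $\|\Omega\|=2$. For suitable $G_x$, we show that
every accurate sparse fit has a similar defect.

\subsection{The trade-off between sparsity and norm}

Fix $\kappa\ge2$. Let $\cG(d)$ be the set of symmetric matrices, of any
dimension, with eigenvalues in $[1/\kappa,\kappa]$ and at most $d$ non-zero
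entries in each row.

\begin{definition}
Write a positive definite $p\times p$ matrix as $\Psi=B^TB$, with $B$ lower
triangular and with positive diagonal. Let $\size(\Psi)$ be the number of
non-zero entries of $B$ divided by $p$, and put
\[
\cM(m,K)=\{\Psi:\ \size(\Psi)\le m,\ \|\Psi\|\le K\}.
\]
The guaranteed share of the loss that this class removes is
\[
g(d,m,K)=\inf_{\Omega\in\cG(d),\ L_0(\Omega)>0}\ \sup_{\Psi\in\cM(m,K)}
\Big\{1-\frac{L(\Omega,\Psi)}{L_0(\Omega)}\Big\}.
\]
\end{definition}

The matrix $B$ has the same support as the unit triangular factor of $\Psi$.
In particular, a factor with $k$ off-diagonal bands has size at most $k+1$.
Both the support and the values of $B$ may be chosen with full knowledge of
$\Omega$.

\begin{theorem}\label{thm:law}
There are positive constants $c,C,d_0$, depending only on $\kappa$, such that
for all $d\ge d_0$, $m\ge d^2$ and $K\ge4\kappa$,
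\[
c\min\Big\{1,\sqrt{\frac Kd}\,\log m\Big\}\ \le\ g(d,m,K)\ \le\
C\min\Big\{1,\sqrt{\frac Kd}\,\log m\Big\}.
\]
For each $d$, a single matrix of the form \eqref{cube}, of dimension at most
$2^d$, gives the upper bound for all $m$ and $K$.
\end{theorem}

Thus, if $m$ is polynomial in $d$, removing a constant share of the loss can
force an eigenvalue of order $d/\log^2d$. If $K$ is fixed, it can force
$\log m$ to be of order $\sqrt d$. When $K=4\kappa$, the fit constructed in the
proof also has smallest eigenvalue at least $1/(4\kappa)$. The same order
therefore holds for fits with eigenvalues in $[1/(4\kappa),4\kappa]$.

\subsection{Approximation to any fixed accuracy}

The fit behind Theorem~\ref{thm:law} corrects only the direct interactions.
To reach a loss of $\varepsilon p$ by expanding the regressions, one has to
follow paths of length $r$ of order $\log(1/\varepsilon)$ in the graph. Without
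a norm constraint this gives a fit of size at most $d^r$; see Step~1 of the
proof of Theorem~\ref{thm:all}. One might then expect a bound on the norm to
cost $\exp(d^{r/2})$ regressors. In fact the power of $d$ does not depend on
the accuracy.

\begin{theorem}\label{thm:all}
For each $\varepsilon>0$ there are $\alpha$ and $d_0$, depending only on
$\kappa$ and $\varepsilon$, with the following property. If $d\ge d_0$ and
$\Omega\in\cG(d)$ has dimension $p$, then some
$\Psi\in\cM\big(e^{\sqrt d},(\log d)^\alpha\big)$ satisfies
$L(\Omega,\Psi)\le\varepsilon p$.
\end{theorem}

With the same norm bound and $m=\exp(d^{\,\theta})$ for a fixed
$0<\theta<1/2$, Theorem~\ref{thm:law} gives $g\to0$. The worst case thus passes
from no gain to loss at most $\varepsilon p$ at $\log m=d^{1/2+o(1)}$.

The proof writes the contribution of paths of length $r$ as a product of
matrices that respect the order of the variables. Their absolute row and column
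sums are $O(\sqrt d\log d)$, and they stretch sparse vectors only by a power of
$\log d$. We then bound the norm of each factor separately, so that the costs
in the exponent add instead of multiplying.

\subsection{Precision matrices with scattered bands}

The next result concerns the band structure for which block penalization was
designed.

\begin{theorem}\label{thm:bands}
For every integer $R\ge2$ there is a matrix $\Omega_R$ of the form
\eqref{cube}, of dimension $p\ge3^{R^5}$, with at most $p^{3/R}$ non-zero bands
below the diagonal, such that every positive definite $\Psi$ with
$\size(\Psi)\le p^{1-1/R}$ satisfies
\begin{itemize}
\item[(i)] $L(\Omega_R,\Psi)\ge\big(1-35\|\Psi\|^{1/2}/R\big)L_0(\Omega_R)$;
\item[(ii)] $\|\Psi-\Omega_R\|>1/4$, provided that $R\ge158$.
\end{itemize}
\end{theorem}

The theorem is not limited to truncations of the true Cholesky factor. It
applies to every triangular matrix with at most $p^{2-1/R}$ non-zero entries,
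wherever they lie.

\section{Consequences for Estimation}\label{sec:est}

\subsection{Estimators with a sparse factor}

\begin{corollary}\label{cor:est}
Fix $0<\gamma<1$, and observe $n=\lfloor p^\gamma\rfloor$ independent vectors
from $N(0,\Omega_R^{-1})$. Let $\hat\Omega$ be any positive definite estimator
with $\size(\hat\Omega)\le n+1$. For all large $R$ and every sample,
$\|\hat\Omega-\Omega_R\|>1/4$. Moreover, either
$L(\Omega_R,\hat\Omega)\ge L_0(\Omega_R)/2$ or $\|\hat\Omega\|\ge(R/70)^2$.
\end{corollary}

This follows from Theorem~\ref{thm:bands}, since $n+1\le p^{1-1/R}$ for large
$R$. It covers every estimator with at most $n$ regressors in each equation of
\eqref{mcd}. In particular, it covers banding and block penalization whenever
they keep at most $n$ bands, however they are tuned.

The matrices $\Omega_R$ are not hard to estimate by other means. For Gaussian
data with bounded variances and $\log p=o(n)$, Theorem~1 of Cai, Liu and Luo
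(2011) bounds the operator norm error of their CLIME estimator by
$O_P(M^2d\sqrt{\log p/n})$. Here $M$ bounds $\ab\Omega$ and $d$ bounds the
number of non-zero entries per row. For $\Omega_R$ we may take
$d=2p^{3/R}+1$ and $M^2=4d$, so this error tends to zero as $R\to\infty$.

There is no conflict with results that assume $T$ to have few bands. The
corollary shows that this assumption cannot be replaced by the same assumption
on $\Omega$, even for well-conditioned matrices.

\subsection{Nonlinear autoregressions}

Sparse triangular transport maps (Spantini, Bigoni and Marzouk, 2018) extend
\eqref{mcd} to nonlinear regressions. They meet the same obstruction. Let $S$
be a continuously differentiable bijection of $\mathbb R^p$. Suppose that $S_t$
depends only on $y_1,\dots,y_t$, that $\partial_tS_t>0$ and
$\|\nabla S\|^2\le K$ everywhere, and that the components depend on at most $m$
variables on average. Let $\mathbb Q$ be the image of $N(0,I)$ under $S^{-1}$.

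For $y\sim N(0,\Sigma)$ put $B=E\nabla S(y)$, so that $B^TB\in\cM(m,K)$.
Gaussian integration by parts shows that $By$ is the projection of $S(y)$ on
linear functions of $y$. With Jensen's inequality this gives
\[
2\,{\rm KL}\big(N(0,\Sigma)\,\|\,\mathbb Q\big)
=E\|S\|^2-2\sum_tE\log\partial_tS_t-\log\det\Sigma-p\ \ge\ L(\Omega,B^TB).
\]
Our lower bounds on the loss therefore hold for these models as well.

\subsection{Limitations}

The results concern the worst case in a prescribed order. They do not say that
a particular data set, or another order, is difficult. The constants have not
been optimized, and the dimensions in Theorem~\ref{thm:bands} are far too large
for simulation. Theorem~\ref{thm:all} controls the Kullback--Leibler loss and
the largest eigenvalue of the fit. It does not control the smallest eigenvalue
or the operator norm error, and we do not know whether $(\log d)^\alpha$ can be
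replaced by a constant with $\log m=O(\sqrt d)$.

\section*{Appendix: Proof of Theorems \ref{thm:law} and \ref{thm:bands}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The first lemma gives all of our lower bounds on the loss. Its use of
Bernstein's inequality to isolate a linear term is borrowed from estimates for
the Rademacher and Gaussian projections; see Pisier (1989, Chapter~2). Write
$|x-z|$ for Hamming distance.

\begin{lemma}\label{lem:cube}
Let $R\ge1$ be an integer. In \eqref{cube}, suppose that all entries of
$G_xG_z^T$ have absolute value at most $m^{-1/2}$ whenever $|x-z|>R$. Then
every $\Psi\in\cM(m,K)$ satisfies
\begin{equation}\label{key}
L(\Omega,\Psi)\ge\big(1-35R\sqrt{K/J}\big)L_0(\Omega).
\end{equation}
If $\sqrt J\ge158R$, then $\|\Psi-\Omega\|>1/4$ whenever $\size(\Psi)\le m$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:cube}.}
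\step{1}{Sparse triangular matrices correlate weakly with $\Gamma$.}
Let $Z$ be lower triangular with at most $mp$ non-zero entries. For
$\rho\in[-1,1]$, let $W_\rho$ have blocks
$\rho^{|x-z|}(G_xG_z^T)\otimes\iota$. It is orthogonally similar to
\[
\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}^{\otimes J}\otimes I_q\otimes\iota .
\]
The first factor is positive semidefinite with trace $2^J$, so the singular
values of $W_\rho$ sum to $p$. The polynomial
$p^{-1}\langle Z,W_\rho\rangle=\sum_ra_r\rho^r$ is therefore bounded in
absolute value by $\|Z\|$ on $[-1,1]$.

The coefficient $a_r$ involves only blocks with $|x-z|=r$. By the hypothesis
and the Cauchy--Schwarz inequality,
\[
\sum_{r>R}|a_r|\le\frac{1}{p\sqrt m}\sum_{i,j}|Z_{ij}|
\le\frac{\|Z\|_F}{\sqrt p}\le\|Z\| .
\]
Hence $\sum_{r\le R}a_r\rho^r$ is bounded by $2\|Z\|$ on $[-1,1]$. Bernstein's
inequality states that $|f'(0)|\le R\max_{[-1,1]}|f|$ for polynomials of degree
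at most $R$. It gives $|a_1|\le2R\|Z\|$.

Since $Z$ is lower triangular, only blocks with $x\succ z$ contribute to $a_1$.
On these blocks $A_{xz}=J^{-1/2}$. Consequently
\begin{equation}\label{corr}
|\langle Z,\Gamma\rangle|=pJ^{-1/2}|a_1|\le2pRJ^{-1/2}\|Z\| .
\end{equation}

\step{2}{The loss.}
Write $\Psi=B^TB$, with rows $B_t$ and diagonal entries $\beta_t>0$. Since
$\Sigma$ has unit diagonal,
\[
L(\Omega,\Psi)-L_0(\Omega)=\sum_t\ell_t,\qquad
\ell_t=B_t\Sigma B_t^T-\log\beta_t^2-1 .
\]
If $\beta_t^2>6$, then $\Sigma\succeq I/2$ gives
$\ell_t\ge\beta_t^2/2-\log\beta_t^2-1\ge0$. For any $t$, separate the diagonal
entry of $B_t$ from the rest and drop the quadratic form in the rest. This
gives $B_t\Sigma B_t^T\ge\beta_t^2+\beta_t\sum_jB_{tj}\Gamma_{tj}$, and hence
$\ell_t\ge\beta_t\sum_jB_{tj}\Gamma_{tj}$.

Let $Z$ have rows $\beta_tB_t\1\{\beta_t^2\le6\}$, so that
$\|Z\|\le\sqrt{6K}$. By \eqref{corr},
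\[
L(\Omega,\Psi)-L_0(\Omega)\ge\langle Z,\Gamma\rangle\ge-2\sqrt6\,pR\sqrt{K/J}.
\]
As $2\sqrt6<\frac{35}2\log\frac43$, this proves \eqref{key}.

\step{3}{The operator norm.}
Suppose that $\size(\Psi)\le m$ and $\|\Psi-\Omega\|\le1/4$. Then
$\|\Psi\|\le9/4$, and the eigenvalues of $\Psi\Sigma$ lie in $[5/8,11/8]$.
Therefore
\[
L(\Omega,\Psi)\le\big(\log\tfrac85-\tfrac38\big)p<\tfrac23L_0(\Omega).
\]
Comparison with \eqref{key} gives $\sqrt J<157.5R$. $\square$

\medskip
We use the following form of Theorem~3.1 of Batson, Spielman and Srivastava
(2012). Given vectors $v_e\in\mathbb R^k$ and $0<\eta<1$, there are weights
$w_e\ge0$, of which $O(k/\eta^2)$ are non-zero, such that $\sum w_ev_ev_e^T$
lies between $(1-\eta)\sum v_ev_e^T$ and $(1+\eta)\sum v_ev_e^T$ in the
semidefinite order.

\begin{lemma}\label{lem:sparse}
Let $Z$ be a real $p\times p$ matrix and let $0<\eta<1$. There is a matrix
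$Z'$, supported within the support of $Z$ and with at most $C_0p/\eta^2$
non-zero entries, such that
\[
\|Z'-Z\|\le\eta\ab Z,\qquad
\|Z'-Z\|_F^2\le\eta^2\ab Z\sum_{i,j}|Z_{ij}| .
\]
Here $C_0$ is an absolute constant.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:sparse}.}
Apply the theorem just quoted to the vectors
$|Z_{ij}|^{1/2}(e_i,\operatorname{sgn}(Z_{ij})e_j)\in\mathbb R^{2p}$, and put
$Z'_{ij}=w_{ij}Z_{ij}$. Let $r_i$ and $c_j$ be the absolute row and column sums
of $Z$. Evaluating the quadratic forms at $(u,v)$ and $(u,-v)$ and subtracting
gives
\[
|u^T(Z'-Z)v|\le\frac\eta2\Big(\sum_ir_iu_i^2+\sum_jc_jv_j^2\Big).
\]
Replace $(u,v)$ by $(tu,v/t)$ and optimize over $t$. The right side becomes
$\eta(\sum r_iu_i^2)^{1/2}(\sum c_jv_j^2)^{1/2}$, which proves the first bound.
Taking $u=e_i$ shows that row $i$ of $Z'-Z$ has squared norm at most
$\eta^2r_i\ab Z$, which proves the second. $\square$

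\bigskip
\noindent{\bf Proof of Theorem \ref{thm:law}.}
\step{1}{The upper bound on $g$.}
Take $J=\lfloor(d-1)/2\rfloor$, $q=2^J$ and
\[
G_x=H^{x_1}\otimes\dots\otimes H^{x_J},\qquad
H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\]
Each row of $G_xG_z^T$ has $2^{|x-z|}$ non-zero entries, all of absolute value
$2^{-|x-z|/2}$. Hence $\Omega$ has $2J+1\le d$ non-zero entries per row and
dimension $2^{2J+1}\le2^d$. Lemma~\ref{lem:cube} applies with
$R=\lceil\log_2m\rceil$. Together with $L\ge0$, it gives the upper bound.

\step{2}{A direction in which the loss decreases.}
Now let $\Omega\in\cG(d)$ be arbitrary. Let $V$ be the diagonal part of
$\Sigma$, and put $S=V^{-1/2}\Sigma V^{-1/2}$. The eigenvalues $\mu_i$ of $S$
lie in $[\kappa^{-2},\kappa^2]$ and sum to $p$. Put
$v=\sum_i(\mu_i-1)^2/\mu_i$. Then
\[
L_0(\Omega)=\sum_i(\mu_i-1-\log\mu_i)\le v,\qquad
\max\{\|S-I\|_F,\|S^{-1}-I\|_F\}\le\kappa\sqrt v .
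\]
For strictly lower triangular $X$, let $B=(I+X)V^{-1/2}$ and $\Psi=B^TB$. Then
\begin{equation}\label{quad}
L(\Omega,\Psi)-L_0(\Omega)=2\langle X,S-I\rangle+\tr(XSX^T).
\end{equation}
Let $E$ be the off-diagonal part of the sparse matrix $S^{-1}$, and let $N$ be
its lower triangle. We have $\|E\|\le\kappa^2$, $\|N\|_F\le\kappa\sqrt v$,
$\ab N\le\Lambda:=\kappa^2\sqrt d$, and
\begin{equation}\label{descent}
2\langle N,S-I\rangle=\langle E,S\rangle=p-\tr S^{-1}=-v .
\end{equation}

\step{3}{A bounded substitute for $N$.}
Put
\[
c_0=\frac1{24\kappa^4},\qquad h=\min\Big\{c_0,\frac{\log m}{8\Lambda}\Big\},
\qquad Z=\frac{e^{hN}-I-hN}h=h\int_0^1(1-u)e^{uhN}N^2\,du .
\]
The matrix $Z$ is strictly lower triangular. Because $N+N^T=E$, differentiating
$\|e^{uN}w\|^2$ gives $\|e^{uN}\|\le e^{u\|E\|/2}\le2$ for $0\le u\le h$. Hence
$\|N+Z\|\le3/h$ and $\|Z\|_F\le h\|N^2\|_F$.

The matrix $NE=N^2+NN^T$ agrees with the symmetric matrix $NN^T$ on and above
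the diagonal. So $\|NN^T\|_F\le\sqrt2\|NE\|_F$, and
$\|N^2\|_F\le3\|NE\|_F\le3\kappa^2\|N\|_F$.

Let $|N|$ be the matrix of absolute values of $N$. For $j\ge2$,
\[
\1^T|N|^j\1\le\Lambda^{j-2}\,\big\||N|^T\1\big\|\,\big\||N|\1\big\|
\le\Lambda^{j-2}d\|N\|_F^2 .
\]
The exponential series therefore gives $\ab Z\le e^{h\Lambda}/h$ and
$\sum|Z_{ij}|\le he^{h\Lambda}d\|N\|_F^2$. Apply Lemma~\ref{lem:sparse} with
$\eta=c_0e^{-h\Lambda}/\sqrt d$. The resulting matrix satisfies
\begin{equation}\label{zprime}
\|N+Z'\|\le4/h,\qquad \|Z'\|_F\le4\kappa^2c_0\|N\|_F\le\|N\|_F .
\end{equation}

\step{4}{The lower bound on $g$.}
Take $X=a(N+Z')$ with $a=\min\{c_0,h\sqrt{K/\kappa}/16\}$. By
\eqref{quad}--\eqref{zprime},
\[
L(\Omega,\Psi)-L_0(\Omega)\le-av+8\kappa^4c_0av+4\kappa^4a^2v
\le-\frac{av}2\le-\frac a2L_0(\Omega).
\]
Since $K\ge4\kappa$, we have $\|B\|\le\sqrt\kappa(1+4a/h)\le\sqrt K$. Since
$m\ge d^2$,
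\[
\size(\Psi)\le d+C_0c_0^{-2}de^{2h\Lambda}\le(1+C_0c_0^{-2})m^{3/4}\le m
\]
for $d\ge d_0$. Finally, $a$ is at least a constant multiple of
$\min\{1,\sqrt{K/d}\log m\}$. This proves the theorem. When $K=4\kappa$ we also
have $\|X\|\le1/2$, so that $\Psi\succeq I/(4\kappa)$. $\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:bands}.}
Put $J=R^4$, and choose a prime $P$ with $2R3^J<P\le4R3^J$.

\step{1}{Quadratic forms.}
Let $\zeta\in\{-1,0,1\}^J$ have at least $R$ non-zero entries. Then
$\det(\sum_j\zeta_jv_jv_j^T)$ is a polynomial of degree at most $2R$ in the
entries of $v_1,\dots,v_J\in\mathbb F_P^R$. It is not the zero polynomial: take
$R$ of the vectors with $\zeta_j\ne0$ to be the standard basis, and the others
to be zero. The product of these polynomials over all such $\zeta$ has degree
less than $P$, so it is non-zero at some point. Fix such a point. Each of the
corresponding forms $Q_\zeta(\xi)=\sum_j\zeta_j(v_j^T\xi)^2$ is then
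non-degenerate.

\step{2}{The matrices $G_x$.}
Put $\omega=e^{2\pi i/P}$. Let $U_x$ be the unitary convolution operator on
$\mathbb F_P^R$ with Fourier multiplier $\omega^{Q_x(\xi)}$. Then
\[
(U_xU_z^*)_{ab}=P^{-R}\sum_\xi\omega^{Q_{x-z}(\xi)+\xi^T(a-b)} .
\]
If $|x-z|\ge R$, this is a normalized non-degenerate Gauss sum, of modulus
$P^{-R/2}$. If $x$ and $z$ differ in coordinate $j$ only, the multiplier
depends only on $v_j^T\xi$. The entry then vanishes unless $a-b$ is a multiple
of $v_j$.

Order $\{0,\dots,P-1\}^R$ lexicographically. Obtain the real orthogonal matrix
$G_x$ from $U_x$ by replacing each entry $s+it$ by $sI_2+t\iota$. This
replacement respects products and takes adjoints to transposes. Thus $q=2P^R$,
and Lemma~\ref{lem:cube} applies with $m=P^R$.

\step{3}{Counting the bands.}
We have $p=2^{J+2}P^R\ge3^{JR}$ and $2^{J+2}\le3^J\le p^{1/R}$. Hence
$m\ge p^{1-1/R}$. Since $R/\sqrt J=1/R$, Lemma~\ref{lem:cube} gives (i) and
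(ii).

A translation of $\mathbb F_P^R$ occupies at most $2^R$ diagonals, because each
digit either wraps around or does not. The block of $\Gamma$ belonging to one
edge of the cube involves at most $P$ translations, with each entry expanded to
a $4\times4$ matrix. It therefore meets at most $7\cdot2^RP$ diagonals. The
cube has fewer than $J2^J$ edges, so the number of bands below the diagonal is
at most
\[
7J2^{J+R}P\le28RJ\,2^R\,6^J\le27^J\le p^{3/R}.\qquad\square
\]

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Batson, J., Spielman, D.A. and Srivastava, N. (2012). Twice-Ramanujan
sparsifiers. {\em SIAM J. Comput.}, {\bf 41}, 1704--1721.
\item Benzi, M. and T\r{u}ma, M. (2000). Orderings for factorized sparse
approximate inverse preconditioners. {\em SIAM J. Sci. Comput.}, {\bf 21},
1851--1868.
\item Bickel, P.J. and Levina, E. (2008). Regularized estimation of large
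covariance matrices. {\em Ann. Statist.}, {\bf 36}, 199--227.
\item Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization
approach to sparse precision matrix estimation. {\em J. Amer. Statist. Assoc.},
{\bf 106}, 594--607.
\item Demko, S., Moss, W.F. and Smith, P.W. (1984). Decay rates for inverses of
band matrices. {\em Math. Comp.}, {\bf 43}, 491--499.
\item Fenwick, P.M. (1994). A new data structure for cumulative frequency
tables. {\em Softw. Pract. Exper.}, {\bf 24}, 327--336.
\item Hassibi, B., Sayed, A.H. and Kailath, T. (1996). $H^\infty$ optimality of
the LMS algorithm. {\em IEEE Trans. Signal Process.}, {\bf 44}, 267--280.
\item Huang, H. (2019). Induced subgraphs of hypercubes and a proof of the
Sensitivity Conjecture. {\em Ann. of Math.}, {\bf 190}, 949--955.
\item Huang, J., Liu, N., Pourahmadi, M. and Liu, L. (2006). Covariance matrix
selection and estimation via penalised normal likelihood. {\em Biometrika},
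{\bf 93}, 85--98.
\item Klee, V. and Minty, G.J. (1972). How good is the simplex algorithm? In
{\em Inequalities III}, 159--175. Academic Press, New York.
\item Krishtal, I., Strohmer, T. and Wertz, T. (2015). Localization of matrix
factorizations. {\em Found. Comput. Math.}, {\bf 15}, 931--951.
\item Kwapie\'n, S. and Pe\l czy\'nski, A. (1970). The main triangle projection
in matrix spaces and its applications. {\em Studia Math.}, {\bf 34}, 43--68.
\item Kyng, R. and Sachdeva, S. (2016). Approximate Gaussian elimination for
Laplacians: fast, sparse, and simple. arXiv:1605.02353.
\item Lam, C. (2008). Estimation of large precision matrices through block
penalization. arXiv preprint, May 2008.
\item Lee, K. and Lee, J. (2021). Estimating large precision matrices via
modified Cholesky decomposition. {\em Statist. Sinica}, {\bf 31}, 173--196.
\item Lee, Y.T., Peng, R. and Spielman, D.A. (2015). Sparsified Cholesky
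solvers for SDD linear systems. arXiv:1506.08204.
\item Levina, E., Rothman, A.J. and Zhu, J. (2008). Sparse estimation of large
covariance matrices via a nested Lasso penalty. {\em Ann. Appl. Statist.},
{\bf 2}, 245--263.
\item Liu, Y. and Ren, Z. (2020). Minimax estimation of large precision
matrices with bandable Cholesky factor. {\em Ann. Statist.}, {\bf 48},
2428--2454.
\item Pisier, G. (1989). {\em The Volume of Convex Bodies and Banach Space
Geometry}. Cambridge University Press.
\item Pourahmadi, M. (1999). Joint mean-covariance models with applications to
longitudinal data: unconstrained parameterisation. {\em Biometrika}, {\bf 86},
677--690.
\item Sch\"afer, F., Katzfuss, M. and Owhadi, H. (2021). Sparse Cholesky
factorization by Kullback--Leibler minimization. {\em SIAM J. Sci. Comput.},
{\bf 43}, A2019--A2046.
\item Spantini, A., Bigoni, D. and Marzouk, Y. (2018). Inference via
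low-dimensional couplings. {\em J. Mach. Learn. Res.}, {\bf 19}(66), 1--71.
\item Tian, G.-X. (2011). On the skew energy of orientations of hypercubes.
{\em Linear Algebra Appl.}, {\bf 435}, 2140--2149.
\item Vecchia, A.V. (1988). Estimation and model identification for continuous
spatial processes. {\em J. R. Stat. Soc. B}, {\bf 50}, 297--312.
\item Yu, G. and Bien, J. (2017). Learning local dependence in ordered data.
{\em J. Mach. Learn. Res.}, {\bf 18}(42), 1--60.
\end{description}

\section*{Supplement: Proof of Theorem \ref{thm:all}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

We begin with a form of the logarithmic bound for triangular truncation
(Kwapie\'n and Pe\l czy\'nski, 1970). The entrywise product is written $\circ$.

\begin{lemma}\label{lem:mono}
Let $X$ have at most $k$ non-zero columns. Let $\psi_{ab}\in[0,c]$ be
non-decreasing in $a$ for each $b$. Then
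$\|\psi\circ X\|\le c\log_2(2k)\|X\|$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:mono}.}
Since $\psi_{ab}=\int_0^c\1\{\psi_{ab}>t\}\,dt$, it is enough to treat $c=1$
and $\psi_{ab}\in\{0,1\}$. Sort the non-zero columns by the first row in which
$\psi$ equals one. Each row then keeps an initial segment of these columns.
Split this segment into dyadic blocks, at most one of each length. The entries
belonging to blocks of a given length form submatrices of $X$ with disjoint
rows and disjoint columns. Together they have norm at most $\|X\|$. There are
at most $\log_2(2k)$ lengths. $\square$

\medskip
Suppose that each row and each column of a matrix is labelled with a time. Call
the matrix \emph{causal} if an entry is zero whenever its column has a later
time than its row. Call a vector $k$-sparse if it has at most $k$ non-zero
entries. The next lemma bounds the norm of a causal matrix while nearly
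preserving its action on sparse vectors. What matters is that $\Lambda$ enters
the exponent linearly.

\begin{lemma}\label{lem:clip}
Let $F$ be real and causal, with $\ab F\le\Lambda$ and at most $\Delta$
non-zero entries in each row and column. Let
$\lambda\ge\max\{2,\log_2(2k\Delta^2)\}$, and suppose that
$\|Fw\|\le\lambda\|w\|$ for all $k\Delta^2$-sparse $w$. For each
$0<\delta\le\lambda^{-2}$ there is a real causal matrix $\tilde F$ such that
\[
\|\tilde F\|\le2\delta^{-3},\qquad
\ab{\tilde F}\le\Lambda\exp(10\delta\Lambda+10\delta^{-2}),
\]
and $\|(\tilde F-F)w\|\le7\delta\lambda^2\|w\|$ for all $k$-sparse $w$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:clip}.}
Number the rows $a=1,2,\dots$ in non-decreasing order of time, and let $f_a$ be
row $a$, written as a column vector. As $f_a$ is $\Delta$-sparse,
$\|f_a\|^2=(Ff_a)_a\le\lambda\|f_a\|$. With $h=\delta^3$ we thus have
$h\|f_a\|\le1$. Define
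\[
\varphi_{ab}=\frac1\Lambda\Big(\sum_{a'<a}|F_{a'b}|+\frac12|F_{ab}|\Big),
\qquad\varphi_{0b}=0 .
\]
These numbers lie in $[0,1]$ and are non-decreasing in $a$. For complex $s$ put
\[
F(s)_{ab}=F_{ab}e^{-s\varphi_{ab}},\qquad
N(s)_{aa'}=\1\{a>a'\}\sum_bF_{ab}F_{a'b}e^{-s(\varphi_{ab}-\varphi_{a'b})},
\]
\[
W(s)=\big((1+s)I+h^2N(s)\big)^{-1}F(s).
\]
Since $N(s)$ is strictly lower triangular, $W(s)$ is causal, and it is analytic
for $\re s>-1$.

\step{1}{Showing $\|W(s)\|\le1/h$ for $\re s\ge0$.}
We use a damped version of the energy argument for the least mean squares
filter (Hassibi, Sayed and Kailath, 1996). Start from $u^{(0)}=w$. At stage $a$
set
\[
\hat u_b=e^{-s(\varphi_{ab}-\varphi_{a-1,b})}u^{(a-1)}_b,\qquad
o_a=\frac{f_a^T\hat u}{1+s},\qquad u^{(a)}=\hat u-h^2o_af_a .
\]
Unrolling the recursion gives $(1+s)o=F(s)w-h^2N(s)o$, so that $o=W(s)w$. Also
\[
\|u^{(a)}\|^2=\|\hat u\|^2-h^2|o_a|^2\big(2+2\re s-h^2\|f_a\|^2\big)
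\le\|u^{(a-1)}\|^2-h^2|o_a|^2 .
\]
Summing over $a$ gives $h\|o\|\le\|w\|$.

\step{2}{Showing $\ab{W(s)}\le\Lambda$ for $\re s=\sigma:=2+2h\Lambda$.}
Fix $b$. The intervals of length $|F_{ab}|/\Lambda$ centred at $\varphi_{ab}$
follow one another without overlap. A convex function is at most its average
over an interval at the midpoint of that interval. Hence, for each $a'$,
\[
\sum_{a>a'}|F_{ab}|e^{-\sigma(\varphi_{ab}-\varphi_{a'b})}
\le\Lambda\int_0^\infty e^{-\sigma t}dt=\frac\Lambda\sigma .
\]
The same bound holds for
$\sum_{a'<a}|F_{a'b}|e^{-\sigma(\varphi_{ab}-\varphi_{a'b})}$ with $a$ fixed.
It follows that $h^2\ab{N(s)}\le h^2\Lambda^2/\sigma\le\sigma/4$. Since
$|1+s|\ge\sigma\ge2$, the Neumann series bounds the inverse in $W(s)$ by one in
this norm. Finally $\ab{F(s)}\le\Lambda$.

\step{3}{Showing that $W(\delta)$ is close to $F$ on sparse vectors.}
The kernel $e^{-\delta|t-t'|}$ is positive semidefinite. Therefore
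$N(\delta)+N(\delta)^T+\operatorname{diag}(\|f_a\|^2)\succeq0$, and the
symmetric part of $(1+\delta)I+h^2N(\delta)$ is at least $I/2$. The inverse of
this matrix has norm at most $2$, so
\begin{equation}\label{three}
\|W(\delta)w-Fw\|\le
2\big\{\|(F(\delta)-F)w\|+\delta\|Fw\|+h^2\|N(\delta)Fw\|\big\}.
\end{equation}
Let $w$ be a $k$-sparse unit vector. Apply Lemma~\ref{lem:mono} to the columns
of $F$ in the support of $w$, with $\psi_{ab}=1-e^{-\delta\varphi_{ab}}$. It
bounds the first term in braces by $\delta\lambda^2$. The second is at most
$\delta\lambda$.

For the third, $Fw$ is supported on at most $k\Delta$ rows, and these rows of
$F$ meet at most $k\Delta^2$ columns. Let $\Pi$ and $\Pi'$ be the coordinate
projections onto these rows and columns. Lemma~\ref{lem:mono} gives
$\|F(\pm\delta)\Pi'\|\le\lambda+2\delta\lambda^2\le2\lambda$. The matrix
$N(\delta)\Pi$ is the strict lower triangle of $F(\delta)\Pi'F(-\delta)^T\Pi$.
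By the same lemma its norm is at most $4\lambda^3$. The third term is thus at
most $4\delta^6\lambda^4\le\delta\lambda^2$, and \eqref{three} is at most
$6\delta\lambda^2$.

\step{4}{Interpolating between the two norms.}
Put
\[
\beta=5\delta^{-2},\qquad
\chi(s)=\frac{(1+\delta)e^{\beta(s-\delta)}}{(s-\delta)(1+s)},\qquad
\tilde F=\frac1{2\pi}\int_{\mathbb R}W(\sigma+it)\chi(\sigma+it)\,dt .
\]
This matrix is causal, and it is real by conjugate symmetry. Since
$|\chi(\sigma+it)|\le2e^{\beta\sigma}/(1+t^2)$, Step~2 gives
$\ab{\tilde F}\le\Lambda e^{\beta\sigma}$, which is the stated bound.

In the strip $0\le\re s\le\sigma$, the function $W$ is bounded, $\chi$ decays
quadratically, and the only pole of $\chi$ is at $\delta$, with residue one.
Moving the contour to the imaginary axis and using Step~1 gives
\[
\|\tilde F-W(\delta)\|\le\frac1{2\pi h}\int_{\mathbb R}
\frac{2e^{-\beta\delta}}{\delta^2+t^2}\,dt
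=\frac{e^{-5/\delta}}{\delta^4}\le\delta .
\]
The other two claims now follow from Steps~1 and~3. $\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:all}.}
All asymptotic notation refers to $d\to\infty$ and is uniform in $\Omega$ and
$p$.

\step{1}{Expanding the regressions.}
Put $M=I-\Omega/\kappa$, so that $\|M\|\le\rho:=1-\kappa^{-2}$. For
$\tau\in\{0,\dots,p\}$, let $P_\tau$ project onto the first $\tau$ coordinates,
and let $Q_\tau=I-P_\tau$. The Gaussian conditioning formula and a Neumann
series give
\[
E(Q_\tau y\mid P_\tau y)=\sum_{r\ge1}(Q_\tau M)^rP_\tau y .
\]
Thus $I-T=\sum_{r\ge1}N_r$, where row $t$ of $N_r$ is
$e_t^T(Q_{t-1}M)^rP_{t-1}$. This row has norm at most $\rho^r$. It is supported
in the ball $U_r(t)$ of radius $r$ about $t$ in the graph of $\Omega$, and
$|U_r(t)|\le d^r$.

For strictly lower triangular $X$, put $\Psi_X=(I-X)^TD^{-1}(I-X)$, with the
true $D$, and let $Y=I-T-X$. The matrix $Y\Sigma T^T=YT^{-1}D$ has zero
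diagonal, and $D\succeq I/\kappa$. Hence
\begin{equation}\label{klx}
L(\Omega,\Psi_X)=\tr(D^{-1}Y\Sigma Y^T)\le\kappa^2\|Y\|_F^2,\qquad
\|\Psi_X\|\le\kappa(1+\|X\|)^2 .
\end{equation}
In particular, $X=N_1+\dots+N_r$ gives a fit of size at most $d^r$ and loss at
most $\kappa^6\rho^{2r}p$.

In Steps 2--4 we show that for each fixed $r$ there is a strictly lower
triangular $X_r$ with
\begin{equation}\label{goal}
\|X_r-N_r\|_F=o(\sqrt p),\qquad \|X_r\|\le(\log d)^{O(1)},\qquad
\ab{X_r}\le e^{o(\sqrt d)} .
\end{equation}

\step{2}{Coordinates for step functions.}
A \emph{signal} is a real function $v$ on $\{0,\dots,p\}$ with $v(0)=0$. Its
jumps are the times $\tau$ with $v(\tau)\ne v(\tau-1)$. Define a norm by
\[
\|v\|_V^2=\max_{\tau_0<\tau_1<\cdots}\ \sum_i\{v(\tau_i)-v(\tau_{i-1})\}^2 .
\]
Let $U=\{u_1<\dots<u_k\}$, with $u_0=0$ and $u_i=\infty$ for $i>k$. Let
$2^{\nu(i)}$ be the largest power of two dividing $i$, and call $\nu(i)$ the
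level of $i$. There are at most $\ell_U=\log_2(2|U|)$ levels. For a signal with
jumps in $U$ we use the coordinates of Fenwick (1994),
\[
(C_Uv)_i=v(u_i)-v(u_{i-2^{\nu(i)}}),\qquad 1\le i\le k .
\]
Coordinate $i$ is given the time $u_i$. Removing the binary digits of an index
one at a time shows that $C_U$ is invertible, and that $C_U^{-1}e_i$ is the
indicator of $[u_i,u_{i+2^{\nu(i)}})$.

Within one level the intervals $(u_{i-2^{\nu(i)}},u_i]$ are disjoint, and so
are the intervals $[u_i,u_{i+2^{\nu(i)}})$. As in the Rademacher--Menshov
inequality, this gives
\begin{equation}\label{rm}
\|C_Uv\|^2\le\ell_U\|v\|_V^2,\qquad \|v\|_V^2\le4\ell_U\|C_Uv\|^2 .
\end{equation}
The first bound is immediate. For the second, consider $\sum_iw_i\1_{I_i}$ with
disjoint intervals $I_i$. An increasing sequence of times enters and leaves
each interval at most once, so the $V$-norm is at most $2\|w\|$. Now sum over
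the levels and apply the Cauchy--Schwarz inequality.

\step{3}{Factorizing $N_r$.}
Let $\mathcal S_j$ be the space of families $v=(v_x)_{x\le p}$ in which $v_x$
is a signal with jumps in $U_j(x)$. Use the coordinates $C_{U_j(x)}v_x$, which
have at most $\ell=1+r\log_2d$ levels for $j\le r$. The map
\[
v\mapsto v',\qquad v'_x(\tau)=\1\{\tau<x\}\sum_zM_{xz}v_z(\tau),
\]
sends $\mathcal S_{j-1}$ to $\mathcal S_j$. Let $F_j$ be its matrix. The family
$\tau\mapsto P_\tau y$ lies in $\mathcal S_0$ and has coordinate vector $y$,
with coordinate $x$ at time $x$. Let $H$ be the matrix of
$v\mapsto(v_t(t-1))_{t\le p}$ on $\mathcal S_r$. Then
\begin{equation}\label{fact}
N_r=HF_r\cdots F_1 .
\end{equation}
Row $t$ of $H$ consists of at most $\ell$ ones, all in columns with times
before $t$. Different rows have disjoint supports, so $\|H\|\le\sqrt\ell$ and
$\ab H\le\ell$.

We need three properties of $F_j$. First, it is causal. A coordinate vector
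with time $u$ represents a family that vanishes before $u$, and its image also
vanishes before $u$.

Second, its $(x,z)$ block is $M_{xz}$ times a matrix with entries in
$\{0,\pm1\}$. Each such entry is an increment of the indicator of an interval,
namely a basis interval of $z$ intersected with $\{\tau<x\}$. A row of the
block has at most $2\ell$ non-zero entries, since each of the two times in an
increment lies in at most $\ell$ basis intervals. A column has at most $2\ell$
as well, since an indicator has at most two jumps and each affects at most
$\ell$ coordinates. As $\ab M\le\sqrt d$, the matrix $F_j$ has at most $\Delta$
non-zero entries in each row and column, and $\ab{F_j}\le\Lambda$, where
\[
\Delta=2\ell d,\qquad\Lambda=2\ell\sqrt d .
\]

Third, let $w\ne0$ be $k$-sparse, and let $v$ be the family that it represents.
The jumps of all the $v_z$ lie in one set $U$ of at most $2k$ times. For this
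common set, $C_U$ commutes with the action of $M$. Multiplying a signal by
$\1\{\tau<x\}$ at most doubles its squared $V$-norm. Using \eqref{rm}
repeatedly, and $\|M\|\le1$, we obtain
\begin{align*}
\|F_jw\|^2&\le2\ell\sum_x\|(Mv)_x\|_V^2\le8\ell\,\ell_U\sum_x\|C_U(Mv)_x\|^2
\le8\ell\,\ell_U\sum_z\|C_Uv_z\|^2\\
&\le8\ell\,\ell_U^2\sum_z\|v_z\|_V^2\le32\ell^2\ell_U^2\|w\|^2 .
\end{align*}
Therefore, for every $k\ge1$,
\begin{equation}\label{local}
\|F_jw\|\le6\ell\log_2(4k)\|w\|\quad\text{for all $k$-sparse }w .
\end{equation}

\step{4}{Proving \eqref{goal}.}
Put $k=\Delta^r$ and $\lambda=6\ell\log_2(4k\Delta^2)$, which is of order
$\log^2d$. By Step~3, Lemma~\ref{lem:clip} applies to every $F_j$. Use it with
\[
\delta_r=\lambda^{-r-2},\qquad\delta_j=\delta_{j+1}^4\quad(j<r),
\]
and set $X_r=H\tilde F_r\cdots\tilde F_1$. The $\tilde F_j$ are causal and row
$t$ of $H$ uses only times before $t$, so $X_r$ is strictly lower triangular.
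Each $1/\delta_j$ is bounded by a power of $\log d$, and
$\delta_j\Lambda=o(\sqrt d)$. This gives the last two bounds in \eqref{goal}.

For the first bound, \eqref{fact} gives
\[
X_r-N_r=\sum_{j=1}^rH\tilde F_r\cdots\tilde F_{j+1}(\tilde F_j-F_j)
F_{j-1}\cdots F_1 .
\]
For each $t$, the vector $F_{j-1}\cdots F_1e_t$ is $\Delta^{j-1}$-sparse, and
by \eqref{local} its norm is at most $\lambda^{j-1}$. Our choice of parameters
gives $\delta_j\prod_{i>j}\delta_i^{-3}=\delta_r$. Hence
\[
\|(X_r-N_r)e_t\|\le\sqrt\ell\,\sum_{j=1}^r2^{r-j}\cdot7\delta_r\lambda^{j+1}
\le\frac{7r2^r\sqrt\ell}\lambda=o(1).
\]
Summing the squares over $t$ completes the proof of \eqref{goal}.

\step{5}{Assembling the fit.}
Put $\varepsilon'=\min\{1/2,\sqrt\varepsilon/(3\kappa)\}$, and choose $r_0$
with $\sum_{r>r_0}\rho^r\le\varepsilon'$. Let $X=X_1+\dots+X_{r_0}$. For large
$d$, \eqref{goal} gives $\|I-T-X\|_F\le2\varepsilon'\sqrt p$.

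Apply Lemma~\ref{lem:sparse} to $X$ with $\eta=\varepsilon'/\max\{1,\ab X\}$.
The result is a strictly lower triangular $X'$ with $\|X'-X\|\le\varepsilon'$
and at most $pe^{o(\sqrt d)}$ non-zero entries. Then
$\|I-T-X'\|_F\le3\varepsilon'\sqrt p$. By \eqref{klx}, the matrix $\Psi_{X'}$
has loss at most $\varepsilon p$ and norm at most a power of $\log d$ that
depends only on $\kappa$ and $\varepsilon$. Its size is at most $e^{\sqrt d}$
for large $d$. $\square$

\end{document}
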